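\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathcal R}
\newcommand{\LL}{\mathcal L}
\newcommand{\XX}{\mathcal X}
\newcommand{\hU}{\widehat U}
\newcommand{\tU}{\widetilde U}
\newcommand{\oL}{\overline\Lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}

\title{Consumption-Investment with a Drawdown Constraint over a
Finite Horizon: A Short Proof of Classical Solvability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite-horizon consumption and investment in a Black--Scholes
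market, when consumption may not fall below a fraction $b$ of its running
maximum. The utility is an increasing $C^2$ function with negative second
derivative, bounded above by a sublinear power. Guan, Gu, Zhang and Li
constructed a classical solution of the Hamilton--Jacobi--Bellman (HJB)
variational inequality of this model and described its three free boundaries.

We give a shorter proof of the existence theorem (for $0\le b\le1$) and of the
free boundary theorem (for $0<b<1$, the range in which it holds). A scaling
inequality shows that the dual free boundary is locally bi-Lipschitz in the
running maximum. The dual solution is then a single heat potential, and the
same inequality makes its second derivative positive. One estimate in the
original statement, a lower bound uniform in the running maximum, needs a
correction: it holds exactly when the consumption utility obeys the power lower
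bound assumed for the terminal utility. We also identify the solution with the
value function without assuming that it is bounded.

\bigskip
\noindent{\bf Mathematics Subject Classification.} 35R35; 60G40; 91G10.
\end{abstract}

\section{Introduction}

In Merton's consumption and portfolio problem \cite{Mer69}, the investor may
cut spending at will. Dybvig \cite{Dyb95} solved the opposite case, in which
consumption can never decrease. Riedel \cite{Rie09} treated this ratchet
constraint for general utility, and Watson and Scott \cite{WS14} and Jeon, Koo
and Shin \cite{JKS18} studied it over a finite horizon.

A drawdown constraint lies between these extremes. Arun \cite{Arun12} solved
the infinite-horizon problem for power utility, and Jeon and Park \cite{JP21}
for general utility. Over a finite horizon, Jeon and Oh \cite{JO22} expressed
the dual value through a family of optimal stopping problems, which they
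analyzed by PDE methods. Tanana \cite{Tan23} developed the duality theory in
semimartingale markets. Chen, Li, Yi and Yu \cite{CLYY25} found a classical
solution of the HJB variational inequality in a model where homogeneity removes
one variable. Guan, Gu, Zhang and Li \cite{GGZL25} obtained a classical solution
for general utility, in all three variables. Their theorem is the subject of
this paper, and theirs is the only proof of it that we know.

The proof in \cite{GGZL25} starts from an obstacle problem for $w=-v_h$, where
$v$ is the dual value and $h$ is the running maximum. This problem is solved by
penalization. The continuity of the time derivative of $w$ and the $C^\infty$
regularity of the free boundary are obtained by the method of Friedman
\cite{Fr75}, and the Hopf lemma then gives strict monotonicity of the boundary
in $h$. The function $v$ is recovered from problems with a cap on consumption,
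by letting the cap tend to infinity. Its convexity and the limits of its
derivative require further maximum principle and barrier arguments.

Our proof uses none of these steps, and it never differentiates $w$. It rests
on two observations. First, the running reward of the stopping problem for $w$
is monotone and homogeneous of degree one in the dual variable and the two
marginal utilities $U'(h)$ and $U'(bh)$, whatever the utility $U$ is. In a few
lines, this shows that the free boundary is locally bi-Lipschitz in $h$
(Proposition~\ref{pro:scale}). Second, if $h^*$ is the inverse of the boundary,
we may then \emph{define} $v$ by the linear equation
\begin{equation}\label{linear}
v_\tau-\LL v=\hU\big(y,h\vee h^*(y,\tau)\big),
\end{equation}
in the notation of Section~\ref{sec:S}. One half of the bi-Lipschitz estimate
makes the source locally Lipschitz in $y$, so that $v$ is a classical solution.
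The other half gives $v_{yy}>0$. Apart from standard stochastic calculus, we
quote two textbook results: the basic theorem of optimal stopping and Duhamel's
formula for the heat equation.

Several ingredients are borrowed. Equation \eqref{linear} appears in
\cite[Section~6]{GGZL25} as a consequence of the construction given there.
The reduction of a monotone control problem to stopping problems goes back to
Karatzas and Shreve \cite{KS84}. It is applied to consumption in
\cite{JKS18,JP21,JO22} and recently in \cite{Jeon26}. Optimal controls given by
a running maximum are familiar from Bank and El Karoui \cite{BE04} and from
\cite{Rie09}. The first formula of Proposition~\ref{pro:rep} is a version of
the early exercise premium formula \cite{Jac91,CJM92}. Continuity of the
boundary in time is proved by a variant of a standard contradiction argument
(see \cite{PS06,DeA15}), and the verification uses the martingale method of
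\cite{KLS87,CH89}. For $b=1$ or power utility, our scaling inequality reduces
to the known fact that the boundary is $U'(h)$ times a function of time. What
we add is the inequality for general $U$ and $b$, and the proof built on it.

Sections~\ref{sec:M} and~\ref{sec:R} contain the model and the statements,
including the points at which those of \cite{GGZL25} have to be corrected.
Section~\ref{sec:S} introduces the dual equation. Sections~\ref{sec:w},
\ref{sec:v} and~\ref{sec:V} treat in turn the stopping problem, the dual
problem and the original problem.

\section{Model formulation}\label{sec:M}

Let $W$ be a Brownian motion with respect to a filtration satisfying the usual
conditions. Fix $\mu>r\ge0$, $\sigma>0$, $\rho>0$, $T>0$ and $0\le b\le1$.
Write $\R^+=(0,\infty)$ and $z^\pm=\max\{\pm z,0\}$. An investor holds the
amount $\Pi_s$ in the risky asset and consumes at rate $C_s$. Wealth and the
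running maximum of consumption are
\begin{equation}\label{X}
\mathrm dX_s=[rX_s+(\mu-r)\Pi_s-C_s]\dd s+\sigma\Pi_s\dd W_s,\quad X_t=x,
\qquad H_s=h\vee\sup_{t\le u\le s}C_u .
\end{equation}
A progressively measurable pair $(\Pi,C)$ is admissible if
$\E\int_t^T(C_s+\Pi_s^2)\dd s<\infty$, $X\ge0$, and the drawdown constraint
$C_s\ge bH_s$ holds on $[t,T]$. The value function is
\begin{equation}\label{value}
\sup_{(\Pi,C)}\E\Big[\int_t^Te^{-\rho(s-t)}U(C_s)\dd s
+e^{-\rho(T-t)}U_T(X_T)\Big].
\end{equation}

Throughout, we make the assumptions of \cite{GGZL25}. For some $K>0$ and
$0<\gamma<1$,
\begin{equation}\label{U1}
U\in C^2(\R^+),\quad U'>0,\quad U''<0,\quad U'(+\infty)=0,\quad
U(c)\le K\Big(\frac{c^{1-\gamma}}{1-\gamma}+1\Big).
\end{equation}
The function $U_T$ either vanishes identically or satisfies \eqref{U1}, and for
some $\theta>1$,
\begin{equation}\label{U3}
U_T(x)\ge K\Big(\frac{x^{1-\theta}}{1-\theta}-1\Big).
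\end{equation}
Utilities are extended to $0$ by their limits, which may be $-\infty$.

Put $a(\tau)=\int_0^\tau e^{-rs}\dd s$ and
$\RR_T=\{(x,t,h): 0\le t<T,\ h>0,\ x>bh\,a(T-t)\}$.
The HJB variational inequality is
\begin{equation}\label{V_pb}
\left\{
\begin{aligned}
&\min\Big\{-V_t-\sup_\pi\Big(\tfrac12\sigma^2\pi^2V_{xx}+(\mu-r)\pi V_x\Big)\\
&\qquad\quad-\sup_{bh\le c\le h}\big(U(c)-cV_x\big)-rxV_x+\rho V,\ -V_h\Big\}=0
\quad\text{in }\RR_T,\\
&V(x,T,h)=U_T(x),\qquad x>0,\ h>0.
\end{aligned}\right.
\end{equation}

\section{Main results}\label{sec:R}

The three theorems below correspond to Theorems 3.1--3.3 of \cite{GGZL25}.
The first concerns existence.

\begin{theorem}\label{thm:V}
Let $0\le b\le1$. Problem \eqref{V_pb} has a solution
$V\in C^{2,1,1}(\RR_T)\cap C(\RR_T\cup\{t=T\})$ with
\begin{equation}\label{V1}
V_x>0,\qquad V_{xx}<0,\qquad \lim_{x\downarrow bh\,a(T-t)}V_x=+\infty,\qquad
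\lim_{x\to+\infty}V_x=0 .
\end{equation}
For a constant $K_T>0$ independent of $(x,t,h)$,
\begin{equation}\label{V2}
K_T\Big(\frac{[x-bh\,a(T-t)]^{1-\theta}}{1-\theta}-1\Big)-T\,U(bh)^-
\le V\le K_T\Big(\frac{x^{1-\gamma}}{1-\gamma}+1\Big).
\end{equation}
The term $T\,U(bh)^-$ can be deleted, for a suitable $K_T$, if and only if $U$
also satisfies \eqref{U3}, with the same $\theta$ and some $K$.
\end{theorem}

Let $I(y)=(U')^{-1}(y)$ for $0<y<U'(0+)$, and $I(y)=0$ for $y\ge U'(0+)$.
Define $I_T$ from $U_T$ in the same way, so that $I_T\equiv0$ if $U_T\equiv0$.
The suprema in \eqref{V_pb} are attained at
\begin{equation}\label{feedback}
\pi^*=-\frac{\mu-r}{\sigma^2}\frac{V_x}{V_{xx}},\qquad c^*=\hat c(V_x,h),
\qquad\text{where }\ \hat c(y,h)=bh\vee\big(I(y)\wedge h\big).
\end{equation}
The switching and non-switching regions are $\mathcal S=\{V_h=0\}$ and
$\mathcal{NS}=\{V_h<0\}$. The high, medium and low consumption regions
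$\mathcal{HC}$, $\mathcal{MC}$, $\mathcal{LC}$ are the parts of $\mathcal{NS}$
where $V_x\le U'(h)$, $U'(h)<V_x<U'(bh)$ and $V_x\ge U'(bh)$, respectively.

\begin{theorem}\label{thm:h}
Let $0<b<1$. There are continuous functions $x^L,x^H,x^*$ on $[0,T)\times\R^+$,
strictly increasing in $h$, such that
\[
bh\,a(T-t)<x^L(t,h)<x^H(t,h)<x^*(t,h)<+\infty
\]
and, as subsets of $\RR_T$,
\begin{gather*}
\mathcal S=\{x\ge x^*\},\qquad \mathcal{NS}=\{x<x^*\},\\
\mathcal{HC}=\{x^H\le x<x^*\},\qquad \mathcal{MC}=\{x^L<x<x^H\},\qquad
\mathcal{LC}=\{x\le x^L\}.
\end{gather*}
Moreover, $x^*(t,+\infty)=+\infty$ and
\[
x^L(T-,h)=I_T(U'(bh)),\qquad x^H(T-,h)=x^*(T-,h)=I_T(U'(h)).
\]
For $b=1$ the same holds, except that $x^L=x^H$.
\end{theorem}

\begin{theorem}[Verification]\label{thm:ver}
For $0\le b\le1$, the solution $V$ constructed in Theorem~\ref{thm:V} equals
the value function \eqref{value} on $\RR_T$. If $b>0$, there is an optimal
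strategy satisfying, for $t\le s<T$,
\begin{gather}
\Pi^*_s=\pi^*(X^*_s,s,H^*_s),\qquad C^*_s=c^*(X^*_s,s,H^*_s),\notag\\
H^*_s=\max_{t\le u\le s}\,\big(x^*(u,\cdot)\big)^{-1}
\big(x^*(u,h)\vee X^*_u\big).\label{H*}
\end{gather}
\end{theorem}

\begin{remark}
These statements correct those of \cite{GGZL25} at three points.

(i) There, \eqref{V2} is stated without the term in $U(bh)$, although such a
term appears in the proof. The last assertion of Theorem~\ref{thm:V} gives the
original bound in every case in which it is true. It is false, for example,
for $U(c)=-e^{1/c}$.

(ii) The free boundary theorem is stated there without excluding $b=0$ and
$b=1$. For $b=0$ we shall see that $V_h\equiv0$, so $\mathcal{NS}$ is empty.
For $b=1$ the region $\mathcal{MC}$ is empty. The strict inequalities therefore
require $0<b<1$.

(iii) The verification theorem there assumes that $V$ is bounded, and takes the
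maximum of wealth before inverting $x^*(s,\cdot)$. The order matters because
the boundary moves. If $U_T\equiv0$, that formula gives $H^*_s\to\infty$ as
$s\to T$, whereas the optimal $H^*$ has bounded paths by \eqref{dom} below.
We do not address uniqueness for the feedback system.
\end{remark}

\section{Simplification of the equation}\label{sec:S}

Define the conjugate functions
\[
\tU(y)=\sup_{c>0}\big(U(c)-cy\big),\quad
\tU_T(y)=\sup_{x>0}\big(U_T(x)-xy\big),\quad
\hU(y,h)=\max_{bh\le c\le h}\big(U(c)-cy\big).
\]
The last maximum is attained at $\hat c(y,h)$. The function $\hU$ is $C^1$, and
\begin{equation}\label{g}
g(y,h):=-\hU_h(y,h)=b\big(y-U'(bh)\big)^+-\big(U'(h)-y\big)^+,
\end{equation}
where the first term is $0$ if $b=0$. In particular, $\hU(y,\cdot)$ is
nondecreasing on $(0,I(y)]$.

We say that a function of $y$ has \emph{power growth} if it is
$O(y^p+y^{-p})$ on $\R^+$ for some $p$. With $q=(1-\gamma)/\gamma$, assumption
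\eqref{U1} gives
\begin{equation}\label{growth}
U(1)-y\le\tU(y)\le K_1(1+y^{-q}),\qquad
0\le\tfrac12\,yI(y)\le\tU(y/2)-\tU(y),
\end{equation}
and likewise for $U_T$. Thus $\tU,\tU_T,I,I_T$ have power growth. They are also
continuous and nonincreasing.

Let $\kappa=(\mu-r)/\sigma$ and $\tau=T-t$. The Legendre transform in $x$ turns
\eqref{V_pb} formally into
\begin{equation}\label{v_pb}
\min\big\{v_\tau-\LL v-\hU(y,h),\ -v_h\big\}=0,\qquad v(y,0,h)=\tU_T(y),
\end{equation}
where $\LL v=\frac12\kappa^2y^2v_{yy}+(\rho-r)yv_y-\rho v$. We solve
\eqref{v_pb} first and justify the transform in Section~\ref{sec:V}. Set
\[
M_s=e^{(\rho-r-\kappa^2/2)s-\kappa W_s},\qquad Y_s=yM_s,\qquad
\xi_s=e^{-\rho s}M_s .
\]
Then $\LL$ is the generator of $Y$ discounted at rate $\rho$, and
$\E\xi_s=e^{-rs}\le1$. On bounded time intervals, the maxima of $M$ and $1/M$
have moments of all orders. Together with power growth, this justifies the uses
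of dominated convergence below.

\section{The solution and the free boundary of the stopping problem}
\label{sec:w}

\subsection{The stopping value and its increments}

For $y,h>0$ and any $\tau\ge0$, define
\begin{equation}\label{w}
w(y,\tau,h)=\sup_{\eta\le\tau}\E\,G_\eta,\qquad
G_s=\int_0^se^{-\rho u}g(Y_u,h)\dd u,
\end{equation}
where $\eta$ runs over stopping times of $W$. We omit $h$ when it is fixed.
The function $g$ is continuous and nondecreasing in $y$, with $g\le y$ and
$|g|\le U'(h)+y$. Hence $w$ is nondecreasing in $y$ and in $\tau$, and
\begin{equation}\label{w1}
0\le w\le\tau y .
\end{equation}
It is also jointly continuous, since for $\tau\le\tau'$ the difference
$|w(y,\tau,h)-w(y',\tau',h')|$ is at most
\[
\E\int_0^\tau|g(yM_s,h)-g(y'M_s,h')|\dd s
+\E\int_\tau^{\tau'}|g(y'M_s,h')|\dd s .
\]

We use the basic theorem of optimal stopping in the following form
\cite[Theorem~2.4, Corollary~2.9 and Section~6]{PS06}. \emph{If the value $w$
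of \eqref{w} is continuous and $\E\max_{s\le\tau}|G_s|<\infty$, then
\[
N_s=G_s+e^{-\rho s}w(Y_s,\tau-s),\qquad 0\le s\le\tau,
\]
is a supermartingale, and $N_{s\wedge\eta^*}$ is a martingale, where
$\eta^*=\inf\{s\ge0:w(Y_s,\tau-s)=0\}\le\tau$.} By the Markov property, this
remains true in any filtration for which $W$ is a Brownian motion. Allowing the
stopping times of such a filtration therefore does not change $w$.

\begin{lemma}\label{lem:D}
For $0<\delta\le\tau$, the increment
$D_\delta(y,\tau)=w(y,\tau)-e^{-\rho\delta}\,\E\,w(Y_\delta,\tau-\delta)$
satisfies
\begin{equation}\label{D}
\E\,G_\delta\le D_\delta(y,\tau)\le\E\,G_{\delta\wedge\eta^*}.
\end{equation}
In particular, $|D_\delta(y,\tau)|\le\delta\,(U'(h)+y)$.
\end{lemma}

\begin{proof}
The first inequality is $N_0\ge\E N_\delta$. The second follows from
$N_0=\E N_{\delta\wedge\eta^*}$, because $w\ge0$ and
$w(Y_{\eta^*},\tau-\eta^*)=0$.
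\end{proof}

\subsection{Properties of the free boundary}

\begin{proposition}\label{pro:y}
If $b>0$ and $\tau>0$, then $\{y:w(y,\tau,h)=0\}=(0,y^*(\tau,h)]$ for some
$y^*(\tau,h)\in(0,U'(h))$.
\end{proposition}

\begin{proof}
As $w(\cdot,\tau)$ is continuous and nondecreasing, it suffices to show that it
vanishes somewhere and is positive at $U'(h)$.

Suppose that $w(\cdot,\tau)>0$ everywhere. Then $\eta^*\ge1$ in the problem
with horizon $\tau+1$, so \eqref{w1} and \eqref{D} give
$-\tau y\le D_1(y,\tau+1)\le\E\,G_1$. As $y\to0$, the right side tends to
$-U'(h)\int_0^1e^{-\rho s}\dd s<0$, a contradiction.

Now let $y=U'(h)$ and $\eta_\ep=\tau\wedge\inf\{s:\ln M_s\le-\ep\}$. Before
$\eta_\ep$ we have $(U'(h)-Y_s)^+\le\ep y$. For $0<s<\tau$, the formula for the
minimum of a Brownian bridge gives
\[
\mathbb P(\eta_\ep>s\mid\ln M_s=z)=1-e^{-2\ep(z+\ep)/(\kappa^2s)}
\ge1-e^{-2\ep/(\kappa^2\tau)},\qquad z\ge1 .
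\]
Therefore
\[
\E\,G_{\eta_\ep}\ge\big(1-e^{-2\ep/(\kappa^2\tau)}\big)\,
b\,\E\int_0^\tau e^{-\rho s}\big(Y_s-U'(bh)\big)^+\ind{\ln M_s\ge1}\dd s
-\ep y\,\E\eta_\ep .
\]
As $\ep\to0$, the first term is asymptotic to a positive multiple of $\ep$.
The second is $o(\ep)$, since $\eta_\ep\to0$ almost surely. Hence
$w(y,\tau)>0$.
\end{proof}

If $b=0$ or $\tau=0$, then $w=0$, and we put $y^*(\tau,h)=U'(h)$. In all cases
$y^*$ is nonincreasing in $\tau$, and $w=0$ for $y\le y^*$. By \eqref{w1} and
the Gaussian tail bound,
\begin{equation}\label{tail}
\E\,w(Y_\delta,\tau)\le\tau\,\E\big[Y_\delta\ind{Y_\delta>y^*(\tau)}\big]
=o(\delta)\quad\text{as }\delta\to0,\qquad\text{if }y<y^*(\tau).
\end{equation}

The next estimate is the key to the proof.

\begin{proposition}\label{pro:scale}
For each compact interval in $\R^+$ there is $L>0$ such that, for all $h<h'$ in
that interval and all $\tau\ge0$,
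\begin{equation}\label{bilip}
L^{-1}(h'-h)\le\ln y^*(\tau,h)-\ln y^*(\tau,h')\le L\,(h'-h).
\end{equation}
\end{proposition}

\begin{proof}
The function $\ln U'$ has a continuous, strictly negative derivative. This
settles the cases $b=0$ and $\tau=0$. Otherwise, take any $h,h'>0$ and put
\[
\lambda_1=\frac{U'(h')}{U'(h)},\qquad\lambda_2=\frac{U'(bh')}{U'(bh)},\qquad
\lambda=\lambda_1\wedge\lambda_2 .
\]
By \eqref{g}, $g(\lambda y,h')\le\lambda g(y,h)$ for all $y$. Since $Y$ is
linear in $y$, it follows that $w(\lambda y,\tau,h')\le\lambda w(y,\tau,h)$,
and so $y^*(\tau,h')\ge\lambda y^*(\tau,h)$. Exchanging $h$ and $h'$, we obtain
\[
\lambda_1\wedge\lambda_2\le\frac{y^*(\tau,h')}{y^*(\tau,h)}
\le\lambda_1\vee\lambda_2 .
\]
Taking logarithms gives \eqref{bilip}.
\end{proof}

\begin{proposition}\label{pro:cont}
The function $y^*$ is continuous on $[0,\infty)\times\R^+$.
\end{proposition}

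\begin{proof}
We may assume $b>0$ and, by \eqref{bilip}, fix $h$. For $\tau>0$, continuity of
$w$ gives $w(y^*(\tau-),\tau)=0$. With monotonicity, this yields
$y^*(\tau-)=y^*(\tau)$.

Suppose that $y^*(\tau+)<y<y^*(\tau)$ for some $\tau\ge0$. In the problem
started at $(y,\tau+\delta)$, we have $\eta^*\ge\delta$ on the event
$\{\min_{s\le\delta}Y_s>y^*(\tau+)\}$. Almost surely, this event occurs for all
small $\delta$. By \eqref{D} and dominated convergence,
$D_\delta(y,\tau+\delta)/\delta\to g(y)$, which is negative because $y<U'(h)$.
But $D_\delta(y,\tau+\delta)\ge-\E\,w(Y_\delta,\tau)$, which is $o(\delta)$ by
\eqref{tail}. This is a contradiction.
\end{proof}

Define the inverse boundary $h^*(y,\tau)=\sup\{h>0:y\le y^*(\tau,h)\}$, with
$\sup\emptyset=0$. It is nonincreasing in $y$. Since $0<y^*\le U'(h)$,
\begin{equation}\label{h1}
h^*(y,\tau)\le I(y),\qquad h^*(0+,\tau)=+\infty .
\end{equation}
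As $y^*(\tau,\cdot)$ is continuous and strictly decreasing, for every $h>0$,
\begin{equation}\label{h2}
h^*(y,\tau)\ge h\iff y\le y^*(\tau,h),\qquad
h^*(y,\tau)>h\iff y<y^*(\tau,h).
\end{equation}

\begin{proposition}\label{pro:h}
The function $h^*$ is continuous on $\R^+\times[0,\infty)$. For $y<y'$ and $h$
in a compact subset of $\R^+$, put $k=h\vee h^*(y,\tau)$ and
$k'=h\vee h^*(y',\tau)$. Then, with $L$ depending only on that subset,
\begin{align}
0\le k-k'&\le L\ln(y'/y),\label{h3}\\
k-k'&\ge L^{-1}\ln(y'/y)\qquad\text{if }h^*(y',\tau)\ge h.\label{h4}
\end{align}
\end{proposition}

\begin{proof}
By \eqref{h2} and Proposition~\ref{pro:cont}, the sets $\{h^*\ge h\}$ are
closed and the sets $\{h^*>h\}$ are open. So $h^*$ is continuous. By
\eqref{h1}, $k$ and $k'$ stay in a compact subset of $\R^+$. If $k>k'$, then
$y=y^*(\tau,k)$ and $y'\ge y^*(\tau,k')$. If $h^*(y',\tau)\ge h$, then
$y=y^*(\tau,k)$ and $y'=y^*(\tau,k')$. Both estimates now follow from
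\eqref{bilip}.
\end{proof}

\subsection{Two integral representations}

For given $(y,\tau)$, set $\Lambda_s=h^*(Y_s,\tau-s)$ and
$\oL_s=\max_{u\le s}\Lambda_u$.

\begin{proposition}\label{pro:rep}
For all $y,\tau,h>0$,
\[
w(y,\tau,h)=\E\int_0^\tau e^{-\rho s}g(Y_s,h)\ind{\Lambda_s<h}\dd s
=\E\int_0^\tau e^{-\rho s}g(Y_s,h)\ind{\oL_s<h}\dd s .
\]
\end{proposition}

\begin{proof}
If $b=0$, then $\Lambda_s=I(Y_s)$ and all three expressions vanish. Let $b>0$.
For $s<\tau$, \eqref{h2} shows that $\oL_s<h$ exactly when $s<\eta^*$. So the
last expression is $\E\,G_{\eta^*}=w$.

For the first formula, note that
\[
\lim_{\delta\to0}D_\delta(y,\tau)/\delta=g(y)\ind{y>y^*(\tau)},
\qquad y\ne y^*(\tau).
\]
Above the boundary this follows from \eqref{D}, since $\eta^*>0$ almost surely.
Below it, this follows from \eqref{tail}, since
$w(\cdot,\tau-\delta)\le w(\cdot,\tau)$. Put
$m(s)=e^{-\rho s}\E\,w(Y_s,\tau-s)$. The Markov property gives
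\[
m(s)-m(s+\delta)=e^{-\rho s}\,\E\,D_\delta(Y_s,\tau-s),
\]
so $m$ is Lipschitz by Lemma~\ref{lem:D}. For $0<s<\tau$, the law of $Y_s$ has
no atoms. By dominated convergence and \eqref{h2}, the right derivative of $m$
is therefore $-e^{-\rho s}\E[g(Y_s)\ind{\Lambda_s<h}]$. Integrate, using
$m(0)=w(y,\tau)$ and $m(\tau)=0$.
\end{proof}

\section{The solution of the dual problem}\label{sec:v}

Let $F(y,\tau,h)=\hU(y,h\vee h^*(y,\tau))$. Since $h^*\le I$,
\begin{equation}\label{F}
U(h)-hy\le\hU(y,h)\le F(y,\tau,h)\le\tU(y).
\end{equation}
By Proposition~\ref{pro:h}, $F$ is continuous. By \eqref{h3} and \eqref{F}, it
is locally Lipschitz and of power growth in $y$, uniformly in $\tau$ and
locally uniformly in $h$. Define
\begin{equation}\label{v}
v(y,\tau,h)=\E\Big[\int_0^\tau e^{-\rho s}F(Y_s,\tau-s,h)\dd s
+e^{-\rho\tau}\tU_T(Y_\tau)\Big].
\end{equation}

\begin{theorem}\label{thm:v}
The function $v$ is continuous on $\R^+\times[0,T]\times\R^+$ and of class
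$C^{2,1,1}$ for $\tau>0$. It satisfies \eqref{linear} and $v_h=-w$, and it
solves Problem \eqref{v_pb}.
\end{theorem}

\begin{proof}
Continuity follows by dominated convergence. In the variable $z=\ln y$, the
operator $\LL$ has constant coefficients, and \eqref{v} is Duhamel's formula.
We use the following classical fact \cite[Chapter~1, Sections~3 and~7]{Fr64}.
\emph{Suppose that the source and the initial value are continuous and grow at
most exponentially in $z$, and that the source is locally H\"older in $z$,
uniformly in time. Then Duhamel's formula gives a $C^{2,1}$ solution for
$\tau>0$, whose first two $z$-derivatives may be taken under the time
integral.} This proves \eqref{linear} for each $h$.

We check that the derivatives are jointly continuous in $(y,\tau,h)$.
Differentiating the Gaussian density of $\ln Y_s$ once or twice in $z$ inserts
the mean-zero weight $Q_1=-W_s/(\kappa s)$ or $Q_2=(W_s^2-s)/(\kappa s)^2$.
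Thus the $j$-th $z$-derivative of the integral term in \eqref{v} is
\[
\int_0^\tau e^{-\rho s}\,
\E\Big[\big(F(Y_s,\tau-s,h)-F(y,\tau-s,h)\big)Q_j\Big]\dd s,\qquad j=1,2.
\]
The integrand is continuous in $(y,\tau,h)$. Locally uniformly in these
variables, the difference of the values of $F$ has $L^2$ norm $O(s^{1/2})$,
while $Q_j$ has $L^2$ norm $O(s^{-j/2})$. So the integrand is $O(s^{-1/2})$,
and the integral is continuous. The terminal term does not depend on $h$. Hence
$v_y$ and $v_{yy}$ are jointly continuous, and so is $v_\tau=\LL v+F$.

For $h<h'$ we have
$F(y,\tau,h)-F(y,\tau,h')=\int_h^{h'}g(y,k)\ind{h^*(y,\tau)<k}\dd k$.
Fubini's theorem and Proposition~\ref{pro:rep} give
\[
v(y,\tau,h)-v(y,\tau,h')=\int_h^{h'}w(y,\tau,k)\dd k .
\]
Thus $v_h=-w$, which is continuous.

The two entries of the minimum in \eqref{v_pb} are now $F-\hU\ge0$ and
$w\ge0$. The first vanishes if $h\ge h^*$, and the second if $h\le h^*$.
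\end{proof}

We next write $v$ as a maximum of affine functions of $y$. Fix $(\tau,h)$.
A \emph{plan} consists of a random variable $B\ge0$ and a progressively
measurable process $C$ on $[0,\tau]$ that satisfies the drawdown constraint
with initial level $h$. We require that $\E\int_0^\tau C_s\dd s$ and the price
\[
P(C,B)=\E\Big[\int_0^\tau\xi_sC_s\dd s+\xi_\tau B\Big]
\]
be finite. The utility of the plan is
$J(C,B)=\E[\int_0^\tau e^{-\rho s}U(C_s)\dd s+e^{-\rho\tau}U_T(B)]$. It is well
defined in $[-\infty,\infty)$, because $U(C_s)\le\tU(Y_s)+Y_sC_s$ and similarly
for $B$. Put
\[
H^y_s=h\vee\oL_s,\qquad C^y_s=\hat c(Y_s,H^y_s),\qquad B^y=I_T(Y_\tau).
\]
By \eqref{feedback} and \eqref{h1},
\begin{equation}\label{dom}
bH^y_s\vee\Lambda_s\le C^y_s\le H^y_s\le h\vee I\Big(y\min_{u\le T}M_u\Big).
\end{equation}
Hence $H^y_s=h\vee\max_{u\le s}C^y_u$, and $(C^y,B^y)$ is a plan.

\begin{proposition}\label{pro:max}
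Every plan satisfies $J(C,B)-yP(C,B)\le v(y,\tau,h)$, with equality for
$(C^y,B^y)$. Consequently,
\begin{equation}\label{vy}
-v_y(y,\tau,h)=\XX(y,\tau,h):=
\E\Big[\int_0^\tau\xi_sC^y_s\dd s+\xi_\tau B^y\Big].
\end{equation}
\end{proposition}

\begin{proof}
For a process $Z\ge0$ with $\E\int_0^\tau(1+Y_s)Z_s\dd s<\infty$, let
\[
\Psi(Z)=\E\Big[\int_0^\tau e^{-\rho s}\hU(Y_s,h\vee Z_s)\dd s
+e^{-\rho\tau}\tU_T(Y_\tau)\Big],
\]
so that $v=\Psi(\Lambda)$. By \eqref{g},
\[
\hU(Y_s,h\vee Z_s)-\hU(Y_s,h\vee\Lambda_s)
=\int_h^\infty g(Y_s,k)\big(\ind{Z_s<k}-\ind{\Lambda_s<k}\big)\dd k .
\]
Since $|g(Y_s,k)|\le U'(h)+Y_s$ for $k\ge h$, Fubini's theorem applies. With
the first formula of Proposition~\ref{pro:rep}, it gives
\[
\Psi(Z)-v=\int_h^\infty\Big(\E\int_0^\tau e^{-\rho s}g(Y_s,k)\ind{Z_s<k}\dd s
-w(y,\tau,k)\Big)\dd k .
\]
If $Z$ is adapted and nondecreasing, then $\tau\wedge\inf\{s:Z_s\ge k\}$ is a
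stopping time, so $\Psi(Z)\le v$ by \eqref{w}. The second formula of
Proposition~\ref{pro:rep} gives $\Psi(\oL)=v$, which is the asserted equality
for $(C^y,B^y)$.

Now take any plan, with running maximum $H$. If $b>0$, then $bH\le C\le H$.
So $H$ has the required integrability, and $J-yP\le\Psi(H)\le v$. If $b=0$,
then $F=\tU$, and $J-yP\le v$ is immediate.

Finally, the affine function $y'\mapsto J(C^y,B^y)-y'P(C^y,B^y)$ lies below
$v(\cdot,\tau,h)$ and touches it at $y$. This proves \eqref{vy}.
\end{proof}

\begin{proposition}\label{pro:X}
The function $\XX$ is continuous on $\R^+\times[0,T]\times\R^+$ and
nondecreasing in $h$, and $\XX(y,0,h)=I_T(y)$. For $\tau>0$,
\[
\XX(+\infty,\tau,h)=bh\,a(\tau),\qquad\XX(0+,\tau,h)=+\infty,\qquad
v_{yy}=-\XX_y>0 .
\]
\end{proposition}

\begin{proof}
Pathwise, $C^y_s$ and $B^y$ are continuous in $(y,\tau,h)$, nonincreasing in
$y$ and nondecreasing in $h$. As $y\to\infty$, \eqref{dom} gives $H^y_s\to h$,
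so $C^y_s\to bh$, while $B^y\to0$. Dominated convergence proves the first
sentence and the first limit. As $y\to0$, we have $C^y_s\ge\Lambda_s\to\infty$
by \eqref{h1}, and monotone convergence proves the second limit.

For the last assertion, let $y_\ep=ye^{-\ep}$. By \eqref{vy} and Fatou's lemma,
\begin{equation}\label{fatou}
y\,v_{yy}(y,\tau,h)\ge\E\int_0^\tau\xi_s\,
\liminf_{\ep\downarrow0}\frac{C^{y_\ep}_s-C^y_s}{\ep}\dd s,
\end{equation}
with a nonnegative integrand. For $0<s<\tau$, the event
$\{\Lambda_s>h\}=\{Y_s<y^*(\tau-s,h)\}$ has positive probability. Fix a path in
this event. Then $H^y_s=h^*(yM_u,\tau-u)>h$ for some $u\le s$. By \eqref{h4},
\[
H^{y_\ep}_s\ge h^*(y_\ep M_u,\tau-u)\ge H^y_s+\alpha\ep
\]
for small $\ep$, where $\alpha>0$ depends on the path. Also
$I(Y_s)\ge\Lambda_s>0$, so $I'(Y_s)=1/U''(I(Y_s))<0$. After decreasing
$\alpha$, we therefore have $I(y_\ep M_s)\ge I(Y_s)+\alpha\ep$ for small $\ep$.
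It follows that $C^y_s=bH^y_s\vee(I(Y_s)\wedge H^y_s)$ increases by at least
$b\alpha\ep$ if $b>0$, and by at least $\alpha\ep$ if $b=0$. So the right side
of \eqref{fatou} is positive.
\end{proof}

\section{The solution and the free boundaries of the original problem}
\label{sec:V}

\subsection{Proof of Theorem~\ref{thm:V}}

With $\tau=T-t$, define on $\RR_T$
\begin{equation}\label{Vdef}
V(x,t,h)=\min_{y>0}\Phi(y;x,t,h),\qquad\Phi(y;x,t,h)=v(y,\tau,h)+xy .
\end{equation}

\emph{Regularity and the equation.}
By Proposition~\ref{pro:X}, $\XX(\cdot,\tau,h)$ is a decreasing $C^1$
diffeomorphism of $\R^+$ onto $(bh\,a(\tau),\infty)$. So the minimizer in
\eqref{Vdef} is the unique root $y$ of $\XX(y,\tau,h)=x$. It is continuous in
$(x,t,h)$, because $\XX$ is continuous and strictly monotone in $y$. For points
$p,p'\in\RR_T$ with minimizers $y,y'$,
\[
\Phi(y';p')-\Phi(y';p)\le V(p')-V(p)\le\Phi(y;p')-\Phi(y;p).
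\]
Letting $p'\to p$ gives the first three of the identities
\begin{equation}\label{der}
V_x=y,\qquad V_t=-v_\tau,\qquad V_h=v_h=-w,\qquad V_{xx}=-1/v_{yy},
\end{equation}
and the inverse function rule gives the fourth. Thus $V\in C^{2,1,1}(\RR_T)$,
and \eqref{V1} holds. Since $x=-v_y$ and $V=v-yv_y$, the first entry of the
minimum in \eqref{V_pb} is
\[
-V_t+\frac{\kappa^2}{2}\frac{V_x^2}{V_{xx}}-\hU(V_x,h)-rxV_x+\rho V
=v_\tau-\LL v-\hU(y,h).
\]
The variational inequality now follows from Theorem~\ref{thm:v}.

\emph{The bounds.}
By \eqref{growth}, \eqref{F} and \eqref{v}, we have $v\le K_2(1+y^{-q})$.
Taking $y=x^{-\gamma}$ in \eqref{Vdef} gives the upper bound in \eqref{V2}.
Next, let $d=(x-bh\,a(\tau))/(1+\tau)$. The constant plan $C\equiv bh+d$, $B=d$
has price at most $x$. By Proposition~\ref{pro:max},
\begin{equation}\label{low}
V(x,t,h)\ge U(bh+d)\int_0^\tau e^{-\rho s}\dd s+e^{-\rho\tau}U_T(d).
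\end{equation}
The lower bound in \eqref{V2} follows from \eqref{U3} and $U(bh+d)\ge U(bh)$.
If $U$ also satisfies \eqref{U3}, we use $U(bh+d)\ge U(d)$ instead and obtain
the bound without the term $T\,U(bh)^-$.

Conversely, suppose that the bound holds without this term. For $y\ge1$,
\eqref{growth} and the monotonicity of $\tU$ give
\[
\tU(Y_s)\le K_1(1+M_s^{-q})-\tU(y)^-\ind{M_s\ge1}.
\]
Hence $V(x,0,h)\le K_3-\beta\,\tU(y)^-+xy$, with $K_3,\beta>0$ independent of
$x,y,h$. Take $x=y^{-1/\theta}$, let $h\to0$, and compare with the lower bound.
This gives $\tU(y)\ge-K_4(1+y^{1-1/\theta})$ for $y\ge1$, and by monotonicity
for all $y>0$ after enlarging $K_4$. Thus
$U(c)=\inf_y(\tU(y)+cy)\ge-K_5(1+c^{1-\theta})$, so $U$ satisfies \eqref{U3}.

\emph{The terminal condition.}
Let $(x,t,h)\to(x_0,T,h_0)$ with $x_0,h_0>0$. Then $d\to x_0$, so \eqref{low}
gives $\liminf V\ge U_T(x_0)$. By \eqref{Vdef} and the continuity of $v$,
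$\limsup V\le\inf_y(\tU_T(y)+x_0y)=U_T(x_0)$. \qed

\subsection{Proof of Theorem~\ref{thm:h}}

Let $0<b\le1$ and define
\[
x^L=\XX(U'(bh),\tau,h),\qquad x^H=\XX(U'(h),\tau,h),\qquad
x^*=\XX(y^*(\tau,h),\tau,h).
\]
By Propositions~\ref{pro:cont} and~\ref{pro:X}, these functions are continuous
up to $\tau=0$. Their values there are the asserted limits, since
$y^*(0,h)=U'(h)$. For $\tau>0$, their order follows from
\[
0<y^*(\tau,h)<U'(h)\le U'(bh)<\infty,
\]
where equality holds only if $b=1$. By \eqref{der} and
Proposition~\ref{pro:y}, $V_h=0$ exactly when $V_x\le y^*(\tau,h)$. As $V_x$ is
the inverse of the decreasing function $\XX(\cdot,\tau,h)$, the descriptions of
all five regions follow.

The arguments $U'(bh)$, $U'(h)$ and $y^*(\tau,h)$ are strictly decreasing in
$h$, while $\XX$ is strictly decreasing in $y$ and nondecreasing in $h$. So the
three boundaries are strictly increasing in $h$. Finally,
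$x^*>bh\,a(\tau)\to\infty$ as $h\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:ver}}

By a shift of time we may assume $t=0$, so that $\tau=T$. It\^o's formula shows
that the wealth equation is equivalent to
\begin{equation}\label{budget}
\xi_sX_s+\int_0^s\xi_uC_u\dd u=x+\int_0^s\xi_u(\sigma\Pi_u-\kappa X_u)\dd W_u .
\end{equation}
For an admissible strategy this is a nonnegative local martingale, so
$P(C,X_T)\le x$. Proposition~\ref{pro:max} and \eqref{Vdef} give
$J(C,X_T)\le V(x,0,h)$.

For the reverse inequality, take $y=V_x(x,0,h)$. Then $P(C^y,B^y)=x$ and
$J(C^y,B^y)=V(x,0,h)$. The variable $\int_0^T\xi_sC^y_s\dd s+\xi_TB^y$ is a
functional of $W$ with moments of all orders, by \eqref{dom}. Write it as
$x+\int_0^T\psi_s\dd W_s$. Set $C^*=C^y$ and $H^*=H^y$, and define $X^*$ and
$\Pi^*$ by
\[
\xi_sX^*_s=\E\Big[\int_s^T\xi_uC^y_u\dd u+\xi_TB^y\,\Big|\,\mathcal F_s\Big],
\qquad\sigma\Pi^*_s=\psi_s/\xi_s+\kappa X^*_s .
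\]
Then \eqref{budget} holds, $X^*\ge0$ and $X^*_T=B^y$. The Doob,
Burkholder--Davis--Gundy and H\"older inequalities give
$\E\int_0^T(\Pi^*_s)^2\dd s<\infty$. So this strategy is admissible and
optimal, and $V$ is the value function.

It remains to find the feedback form. By the Markov property,
$X^*_s=\XX(Y_s,T-s,H^*_s)$. Hence $Y_s=V_x(X^*_s,s,H^*_s)$ for $s<T$, which
gives the formula for $C^*$. Apply It\^o's formula to both sides of
\[
V(X^*_s,s,H^*_s)=v(Y_s,T-s,H^*_s)+X^*_sY_s .
\]
By \eqref{der}, the first-order terms cancel, and the second-order terms leave
$(\sigma\Pi^*_s-\kappa Y_sv_{yy})^2=0$. Thus $\Pi^*_s=\pi^*(X^*_s,s,H^*_s)$,
after a change on a null set.

Finally, let $b>0$. By \eqref{h2}, the inequality $\Lambda_u\le H^*_u$ gives
$X^*_u\le x^*(u,H^*_u)$, with equality when $\Lambda_u=H^*_u$. So each term in
the maximum \eqref{H*} lies in $[h,H^*_s]$. If $H^*_s>h$, then
$H^*_s=H^*_u=\Lambda_u$ for some $u\le s$, and the corresponding term equals
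$H^*_s$. This proves \eqref{H*}. \qed

\end{document}
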